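# Sharp Inequalities among Conditional Uncorrelations in Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a responsor and $n$ predictors, subset selection compares the conditional uncorrelations of the responsor on all subsets of $k$ predictors. No such subset contains another, so monotonicity does not relate their scores. We ask which inequalities hold among these scores for all data, however collinear. For $k=2$, we prove that if two families of pairs both form connected graphs on the predictors, then the smallest score in one is at most $\cot^2(\pi/2n)$ times the largest score in the other. The constant is optimal for even $n$ and within 2 of optimal for odd $n$. The criterion is complete: unless it applies to some set of predictors, the two families can be separated by an arbitrarily large factor. For every $k\ge3$, in contrast, optimal constants can be doubly exponential in $n$, and deciding whether a finite constant exists is hard for the existential theory of the reals.

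**Key words**: conditional uncorrelation, sparse regression, subset selection, sharp inequality, cograph.

## 1. INTRODUCTION

The residual of a regression cannot grow when a predictor is added. In 1974, Furnival and Wilson based their method of subset search on this fact [1]. In 1977, Cover and Van Campenhout studied the possible orderings of subsets in Gaussian discrimination [2], and their work is often taken to mean that nothing beyond monotonicity can be expected. Further inequalities are known under assumptions on the data, such as eigenvalue bounds [3] or conditional independence [4].

Consider a responsor $\mathbf y$ and predictors $\mathbf x_1,\dots,\mathbf x_n$ of any dimension $d$. Wang, Liu, Zhang, Zheng and Wang [5] score a linearly independent subset $S$ by its conditional uncorrelation
$$\omega(S)=\omega(\mathbf y\mid \mathbf x_S)=\sqrt{\frac{\det \mathbf R_{S\mathbf y}}{\det \mathbf R_S}},\tag{1}$$
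where $\mathbf R_S$ and $\mathbf R_{S\mathbf y}$ are the correlation matrices of the subset without and with $\mathbf y$. The mean square error is $\sigma_{\mathbf y}^2\omega^2(S)$, and the coefficient of determination is $R^2(S)=1-\omega^2(S)$. Their method evaluates Eq. (1) separately for each $k$-subset.

We ask how far these separate scores constrain one another. A *pattern* $(G,H)$ consists of two nonempty families of $k$-subsets. Its *separation* $\operatorname{sep}(G,H)$ is the least $C$ such that
$$\min_{S\in H}\omega(S)\le C\max_{S\in G}\omega(S)\tag{2}$$
for all data, and is $\infty$ if there is no such $C$. A finite separation means that if all subsets in $G$ fit well, then some subset in $H$ must also fit well.

The closest earlier work concerns exact fit, where the question belongs to matroid ports and ideal secret sharing. The path on four vertices is a classical obstruction there [6], and a connected graph has an ideal scheme exactly when it is complete multipartite [7]. These results give no constant in Eq. (2), and Section 4.4 shows that exact fit has a different answer. Approximate span programs [8] are also related, but the bounds in that work concern the asymptotic size of a program. To our knowledge, the constants in Eq. (2) have not been studied.

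The smallest nontrivial case of our main inequality says that any four predictors satisfy
$$\min\{\omega(13),\omega(14),\omega(24)\}\le(3+2\sqrt2)\,\max\{\omega(12),\omega(23),\omega(34)\},$$
and that $3+2\sqrt2$ cannot be lowered. Table 1 summarizes the general results, where
$$\kappa_n=\cot^2\frac{\pi}{2n}.$$

**Table 1.** Patterns of $k$-subsets of $n$ predictors.

| | Largest finite separation | Deciding whether $\operatorname{sep}=\infty$ |
|---|---|---|
| $k=2$, $n$ even | exactly $\kappa_n$ | time $O(n^3)$ |
| $k=2$, $n$ odd | between $\kappa_n-2$ and $\kappa_n$ | time $O(n^3)$ |
| fixed $k\ge3$ | at least $2^{2^{\Omega(n)}}$ | $\exists\mathbb R$-hard |

## 2. CONDITIONAL UNCORRELATION AS A RATIO OF DISTANCES

We center all vectors and take $\|\mathbf y\|=1$. Any configuration of vectors in $\mathbb R^D$ then represents data with $d=D+1$. The score $\omega(S)$ is the distance from $\mathbf y$ to the span of $\mathbf x_S$, and this also defines it for dependent subsets.

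Write $\mathbf x_i=s_i\mathbf y+\mathbf u_i$ with $\mathbf u_i\perp\mathbf y$. The tangent of the angle between $\mathbf y$ and the span of $\mathbf x_S$ is
$$\tau(S)=\frac{\omega(S)}{\sqrt{1-\omega^2(S)}}=\min\Big\{\Big\|\sum_{i\in S}\beta_i\mathbf u_i\Big\|:\ \sum_{i\in S}\beta_is_i=1\Big\},\tag{3}$$
with $\min\emptyset=\infty$. Call the data *regular* if the $\mathbf u_i$ are linearly independent and all $s_i\neq0$. For regular data, $0<\tau(S)<\infty$ for every nonempty $S$.

**Lemma 1.** The separation equals the supremum of $\min_H\tau/\max_G\tau$ over regular data. If some data, regular or not, have $\tau\le a$ on $G$ and $\tau\ge b$ on $H$, where $0<a,b<\infty$, then $\operatorname{sep}(G,H)\ge b/a$.

*Proof.* Add $\varepsilon\mathbf e_i$ to $\mathbf u_i$, where the $\mathbf e_i$ are new orthonormal directions. This adds $\varepsilon^2\|\beta\|^2$ to the squared objective in Eq. (3), so the new scores tend to the old ones as $\varepsilon\to0$. For fixed $\varepsilon>0$ the scores $\omega$ are continuous in the $s_i$. Hence every table of scores is a limit of tables of regular data.

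Orthonormal $\mathbf u_i$ with $s_i=1$ give equal scores to all $k$-subsets, so only ratios of at least 1 matter. Since $\tau/\omega$ increases with $\omega$, such a ratio is at least as large for $\tau$ as for $\omega$. Conversely, multiplying every $\mathbf u_i$ by $\lambda>0$ multiplies every $\tau$ by $\lambda$, and $\omega/\tau\to1$ as $\lambda\to0$. Both claims follow. ∎

Let $V(S)$ be the volume of the parallelepiped spanned by the $\mathbf u_i$, $i\in S$, with $V(\emptyset)=1$. The next lemma turns the ratio of determinants in Eq. (1) into a ratio of distances.

**Lemma 2.** Fix regular data and a set $T$ of predictors.

(a) There are $c\ge0$ and data on the remaining predictors, with tangents $\tau'$, such that $\tau(T\cup S)^{-2}=c^2+\tau'(S)^{-2}$ for all nonempty $S$ disjoint from $T$.

(b) There are points $\mathbf h_i$ and $\mathbf v_i$, $i\notin T$, in Euclidean spaces such that for $i\ne j$,
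$$\tau(T\cup\{i,j\})=\frac{\|\mathbf h_i-\mathbf h_j\|}{\|\mathbf v_i-\mathbf v_j\|},\qquad \|\mathbf h_i-\mathbf h_j\|=\frac{V(T)\,V(T\cup\{i,j\})}{V(T\cup\{i\})\,V(T\cup\{j\})}>0.\tag{4}$$

*Proof.* Let $\mathbf U_S$ be the Gram matrix of $\mathbf u_S$. The Gram matrix of $\mathbf x_S$ is $\mathbf U_S+s_Ss_S^{\mathsf T}$, and the Gram determinant of $(\mathbf x_S,\mathbf y)$ is $\det\mathbf U_S$. Therefore Eq. (1) gives
$$\tau(S)^{-2}=\omega(S)^{-2}-1=s_S^{\mathsf T}\mathbf U_S^{-1}s_S .$$
Choose $\mathbf g$ with $\langle\mathbf g,\mathbf u_i\rangle=s_i$ for all $i$. Then $\tau(S)^{-1}=\|P_S\mathbf g\|$, where $P_S$ projects onto the span of $\mathbf u_S$.

Let $\bar{\mathbf u}_i$ be the unit vector along $\mathbf u_i-P_T\mathbf u_i$, and let $t_i=\langle\mathbf g,\bar{\mathbf u}_i\rangle$ and $c=\|P_T\mathbf g\|$. By Pythagoras' theorem, (a) holds for the data $t_i\mathbf y+\bar{\mathbf u}_i$.

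With $r=\langle\bar{\mathbf u}_i,\bar{\mathbf u}_j\rangle$, we have
$$\tau'(\{i,j\})^{-2}=\frac{t_i^2+t_j^2-2rt_it_j}{1-r^2}=\frac{\|t_i\bar{\mathbf u}_i-t_j\bar{\mathbf u}_j\|^2}{1-r^2}.$$
Take $\mathbf h_i=\bar{\mathbf u}_i\bar{\mathbf u}_i^{\mathsf T}/\sqrt2$ with the Frobenius norm, and $\mathbf v_i=(t_i\bar{\mathbf u}_i,\,c\,\mathbf h_i)$. Then $\|\mathbf h_i-\mathbf h_j\|^2=1-r^2$, which gives the first equation in Eq. (4). The second follows by computing each volume as base times height. ∎

**Corollary 1.** Adding the same set $T$ of new predictors to every member of $G$ and $H$ does not change the separation.

*Proof.* It cannot decrease, since the new predictors may be orthogonal to all other vectors. It cannot increase, by Lemmas 1 and 2(a), since adding $c^2$ to both terms of a ratio moves the ratio toward 1. ∎

Ratios of distances on a line can in turn be approached by regression data.

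**Lemma 3.** Let $(h_i,v_i)$, $i=1,\dots,n$, be distinct points of the plane. There is a sequence of data with $d=4$ for which $\tau(\{i,j\})\to|h_i-h_j|/|v_i-v_j|$ for all $i\ne j$.

*Proof.* Let $\mathbf e_0,\mathbf e_1,\mathbf y$ be orthonormal, and put $\mathbf x_i=\mathbf e_0+t(h_i\mathbf e_1+v_i\mathbf y)$. As $t\to0$, the span of $\mathbf x_i$ and $\mathbf x_j$ tends to the span of $\mathbf e_0$ and $(h_i-h_j)\mathbf e_1+(v_i-v_j)\mathbf y$. ∎

## 3. SHARP INEQUALITIES FOR PAIRS OF PREDICTORS

In this section, families of pairs are regarded as graphs on the predictors.

### 3.1 The Inequality

We first bound the spread of the centers of a connected union of balls.

**Lemma 4.** Let $n\ge2$, let $\mathbf h_1,\dots,\mathbf h_n$ be points of a Euclidean space, and let $w_1,\dots,w_n\ge0$. Suppose that $\|\mathbf h_i-\mathbf h_j\|\le w_i+w_j$ on the edges of a connected graph on $\{1,\dots,n\}$. Then some point $\mathbf o$ satisfies
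$$\sum_i\|\mathbf h_i-\mathbf o\|^2\le\kappa_n\sum_iw_i^2 .$$

*Proof.* We may assume that the graph is a tree. Put $\theta=\pi/n$, and for a point $\mathbf o$ put
$$f_i=4\sin^2\tfrac\theta2\,\|\mathbf h_i-\mathbf o\|^2-4\cos^2\tfrac\theta2\,w_i^2 .$$
We need $\sum_if_i\le0$. The function $\Phi(p)=\sin\theta\tan(p\theta)$ is convex on $[0,n/2)$ and vanishes at 0, so it is superadditive there.

Consider a subtree $B$ with root $i$ and $p\le n/2$ vertices, and a number $\rho\ge0$ with $\|\mathbf h_i-\mathbf o\|\le\rho+w_i$. We prove by induction on $p$ that
$$\sum_{j\in B}f_j\le\begin{cases}\Phi(p)\rho^2&\text{if }p<n/2,\\ 0&\text{if }p=n/2\text{ and }\rho=0.\end{cases}\tag{5}$$

Let $\sigma=\rho+2w_i$. Each child $j$ of $i$ has $\|\mathbf h_j-\mathbf o\|\le\sigma+w_j$. By induction and superadditivity, the vertices other than $i$ contribute at most $\Phi(p-1)\sigma^2$. This also holds when $p=1$. For the root,
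$$f_i\le\sin^2\tfrac\theta2\,(\sigma+\rho)^2-\cos^2\tfrac\theta2\,(\sigma-\rho)^2=2\rho\sigma-(\rho^2+\sigma^2)\cos\theta .$$
Therefore
$$\sum_{j\in B}f_j\le2\rho\sigma-q\sigma^2-\rho^2\cos\theta,\qquad q=\cos\theta-\Phi(p-1)=\frac{\cos(p\theta)}{\cos((p-1)\theta)}\ge0 .$$
If $\rho=0$, this is at most 0. If $p<n/2$, then $q>0$ and $2\rho\sigma-q\sigma^2\le\rho^2/q$. Since $1/q-\cos\theta=\Phi(p)$, Eq. (5) follows.

It remains to choose $\mathbf o$. Suppose that an edge $\{i,j\}$ divides the tree into equal halves. Choose $\mathbf o$ within $w_i$ of $\mathbf h_i$ and within $w_j$ of $\mathbf h_j$, and apply Eq. (5) to both halves with $\rho=0$.

Otherwise, removing a centroid $i$ of the tree leaves components of sizes $p_1,p_2,\ldots\le(n-1)/2$, with sum $n-1$. Take $\mathbf o=\mathbf h_i$ and apply Eq. (5) to each component with $\rho=w_i$. By convexity,
$$\sum_{j\ne i}f_j\le w_i^2\sum_l\Phi(p_l)\le2w_i^2\,\Phi\big(\tfrac{n-1}2\big)=4w_i^2\cos^2\tfrac\theta2=-f_i .\qquad∎$$

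**Theorem 1.** Let $G$ and $H$ be connected graphs on the same set $W$ of $\ell\ge2$ predictors, and let $T$ be any set of other predictors. Then all data satisfy
$$\min_{e\in H}\omega(T\cup e)\le\kappa_\ell\,\max_{e\in G}\omega(T\cup e),\tag{6}$$
$$\min_{e\in G}R^2(T\cup e)-\max_{e\in H}R^2(T\cup e)\le\cos\frac\pi\ell .\tag{7}$$

*Proof.* By the approximation in Lemma 1, we may assume that the data are regular. Let $a=\max_{e\in G}\tau(T\cup e)$ and $b=\min_{e\in H}\tau(T\cup e)$. Take the points of Lemma 2, let $\bar{\mathbf h}$ and $\bar{\mathbf v}$ be their means over $W$, and put
$$I_h=\sum_{i\in W}\|\mathbf h_i-\bar{\mathbf h}\|^2>0,\qquad I_v=\sum_{i\in W}\|\mathbf v_i-\bar{\mathbf v}\|^2 .$$
On the edges of $G$ we have $\|\mathbf h_i-\mathbf h_j\|\le a\|\mathbf v_i-\mathbf v_j\|$. Hence Lemma 4 applies with $w_i=a\|\mathbf v_i-\bar{\mathbf v}\|$. The mean minimizes the sum of squared distances, so $I_h\le\kappa_\ell a^2I_v$.

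On the edges of $H$ we have $\|\mathbf v_i-\mathbf v_j\|\le b^{-1}\|\mathbf h_i-\mathbf h_j\|$, and the same argument gives $I_v\le\kappa_\ell b^{-2}I_h$. Thus $b\le\kappa_\ell a$, and Eq. (6) follows from Lemma 1.

Since $R^2=1/(1+\tau^2)$, the left side of Eq. (7) is at most
$$\frac1{1+a^2}-\frac1{1+\kappa_\ell^2a^2}=\frac{\kappa_\ell^2-1}{1+\kappa_\ell^2+a^{-2}+\kappa_\ell^2a^2}\le\frac{\kappa_\ell-1}{\kappa_\ell+1}=\cos\frac\pi\ell .\qquad∎$$

Well connected graphs give smaller constants. Let $\chi(G)$ be the ratio of the largest to the smallest nonzero Laplacian eigenvalue of $G$. Summing $\|\mathbf h_i-\mathbf h_j\|^2\le a^2\|\mathbf v_i-\mathbf v_j\|^2$ over the edges of $G$ gives $I_h\le\chi(G)a^2I_v$, and similarly for $H$. Hence $\kappa_\ell$ in Eq. (6) may be replaced by $\sqrt{\chi(G)\chi(H)}$, which is bounded independently of $\ell$ for regular expanders.

### 3.2 Optimality of the Constant

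The extremal data come from two zigzag paths in a regular polygon, like those in Walecki's decomposition of the complete graph.

**Theorem 2.** For every $n\ge2$, there are connected graphs $G,H$ on $n$ predictors with $\operatorname{sep}(G,H)=\kappa_n$ if $n$ is even, and $\operatorname{sep}(G,H)\ge\kappa_n-2$ if $n$ is odd.

*Proof.* Every separation is at least 1, which settles $n=2,3$. For $n\ge4$, index the vertices of a regular $n$-gon by $\mathbb Z_n$ and let $\nu=\lfloor n/2\rfloor$. Let $G$ consist of the pairs with $i+j\in\{0,1\}$, and $H$ of those with $i+j\in\{\nu,\nu+1\}$. In $G$, the vertex $i$ is equal or adjacent to $-i$, which is equal or adjacent to $i+1$. Hence $G$ is connected, and so is $H$, using $\nu-i$ in place of $-i$.

The chord $\{i,j\}$ has direction $\pi/2+\pi(i+j)/n$ modulo $\pi$. So the edges have four distinct directions, corresponding to the sums $0,1,\nu,\nu+1$. Define $K>1$ by
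$$\frac{\sin^2(\pi/n)}{\sin^2(\nu\pi/n)}=\frac{4K}{(K+1)^2}.\tag{8}$$
Use the cross-ratio $\frac{(z_2-z_1)(z_4-z_3)}{(z_3-z_1)(z_4-z_2)}$. The left side of Eq. (8) is the cross-ratio of the four directions, and the right side is that of $-1,1,K,-K$. Therefore an invertible linear map sends the polygon to points $(h_i,v_i)$ for which $|h_i-h_j|/|v_i-v_j|$ is 1 on $G$ and $K$ on $H$. Lemmas 1 and 3 give $\operatorname{sep}(G,H)\ge K$.

For even $n$, Eq. (8) reads $K+K^{-1}=\kappa_n+\kappa_n^{-1}$, so $K=\kappa_n$, which matches Theorem 1. For odd $n$, it reads $K+K^{-1}=\kappa_n-1$, so $K>\kappa_n-2$. ∎

By Corollary 1, Eq. (6) is optimal for even $\ell$ and every size of $T$. So is Eq. (7), since the $\mathbf u_i$ can be rescaled to make $a^2=1/\kappa_\ell$.

### 3.3 Completeness

We now show that Theorem 1 accounts for every finite separation when $k=2$. Algorithm 1 is the recursion used by Golumbic, Kaplan and Shamir for the cograph sandwich problem [9]. It starts from the set of all predictors, and $G[W]$ denotes the subgraph induced on $W$.

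> **Algorithm 1.** Split($W$)
>
> 1. If $|W|=1$, return.
> 2. If $G[W]$ and $H[W]$ are both connected, report $W$ and stop.
> 3. Otherwise let $A$ be a component of one that is disconnected.
> 4. Call Split($A$) and Split($W\setminus A$).

**Theorem 3.** A pattern of pairs has finite separation if and only if $G[W]$ and $H[W]$ are both connected for some $W$ with $|W|\ge2$. Algorithm 1 decides this in time $O(n^3)$. In particular, a separation larger than $\kappa_n$ is infinite.

*Proof.* If such a $W$ exists, Theorem 1 gives $\operatorname{sep}(G,H)\le\kappa_{|W|}\le\kappa_n$. Suppose that the algorithm reports nothing, and fix $\varepsilon>0$. Following the recursion, we place distinct points in the plane with
$$|h_i-h_j|<\varepsilon|v_i-v_j|\ \text{ on }G,\qquad|v_i-v_j|<\varepsilon|h_i-h_j|\ \text{ on }H.$$
Suppose that $A$ and $W\setminus A$ have each been placed. If no edge of $G$ joins them, translate $A$ sufficiently far in the $h$ direction. Otherwise no edge of $H$ joins them, and we translate $A$ sufficiently far in the $v$ direction.

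Lemmas 1 and 3 now give $\operatorname{sep}(G,H)\ge\varepsilon^{-2}$, so the separation is infinite. The algorithm makes $O(n)$ calls, each of cost $O(n^2)$. ∎

A *cograph* is a graph with no induced path on four vertices. Seinsche [10] proved that these are exactly the graphs in which every induced subgraph on two or more vertices is disconnected or has a disconnected complement. So when $H$ is the complement of $G$, the separation is infinite if $G$ is a cograph. Otherwise it is at most $\kappa_4=3+2\sqrt2$, since the complement of a four-vertex path is again a path.

## 4. COMPLEXITY ANALYSIS FOR LARGER SUBSETS

Theorem 1 applies to every $k\ge2$, but for $k\ge3$ there are many other inequalities. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real solvability of polynomial systems. It contains NP.

**Theorem 4.** Fix $k\ge3$.

(a) For every $N\ge1$, some pattern on $3N+k+4$ predictors has $2^{2^{N-1}-5}\le\operatorname{sep}(G,H)<\infty$.

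(b) Deciding whether a given pattern has infinite separation is $\exists\mathbb R$-hard.

By Corollary 1, it suffices to take $k=3$. We encode arithmetic by collinear triples. This idea is von Staudt's, and it underlies Mnëv's theorem [11] and the hardness of real matroid representability [12]. The additional difficulty here is that infinite separation supplies only a sequence of approximate fits, and the data may degenerate along it.

### 4.1 From Scores to Collinearity

A *test* $(z;p,q;r,r')$ consists of five distinct predictors. It puts the triple $zpq$ into $G$, and the four triples $zpr$, $zqr$, $zpr'$, $zqr'$ into $H$.

**Lemma 5.** Suppose that a pattern formed by tests has infinite separation, and let $X,Y,O,E$ be four distinct predictors. Then the predictors can be mapped to the real projective plane so that
$$X=(1:0:0),\quad Y=(0:1:0),\quad O=(0:0:1),\quad E=(1:1:1),$$
and in every test, either $z,p,q$ are collinear or $z,r,r'$ are collinear.

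*Proof.* Take regular data with $\varepsilon=\max_G\tau/\min_H\tau<1/3$. For a given test, apply Lemma 2 with $T=\{z\}$ and write $\delta_{ij}=\|\mathbf h_i-\mathbf h_j\|$. The triangle inequality, first for the $\mathbf v_i$ and then for the $\mathbf h_i$, gives
$$\delta_{pq}\le\varepsilon(\delta_{pr}+\delta_{qr})\le\varepsilon(2\delta_{pr}+\delta_{pq}).$$
Hence $\delta_{pq}\le3\varepsilon\delta_{pr}$, and likewise $\delta_{pq}\le3\varepsilon\delta_{qr'}$. Since $\delta_{rr'}\le\delta_{pr}+\delta_{pq}+\delta_{qr'}$, we obtain $\delta_{pq}\delta_{rr'}\le9\varepsilon\,\delta_{pr}\delta_{qr'}$. By Eq. (4), this means
$$V(zpq)\,V(zrr')\le9\varepsilon\,V(zpr)\,V(zqr').$$

Let $\Pi$ be a matrix with three rows and independent standard normal entries, and put $\Delta(ijl)=|\det(\Pi\mathbf u_i,\Pi\mathbf u_j,\Pi\mathbf u_l)|$. Each ratio $\Delta(S)/V(S)$ is distributed as the absolute determinant of a $3\times3$ standard normal matrix. By a union bound, some $\Pi$ puts all these ratios in $[1/L,L]$, where $L$ depends only on $n$. Then every test satisfies
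$$\Delta(zpq)\,\Delta(zrr')\le9L^4\varepsilon\,\Delta(zpr)\,\Delta(zqr').\tag{9}$$

Eq. (9) is preserved by invertible linear maps and by rescaling individual vectors. Any three of the $\Pi\mathbf u_i$ are independent. We may therefore put $X,Y,O,E$ in the stated positions and give all vectors unit length. The right side of Eq. (9) is then at most $9L^4\varepsilon$. Let $\varepsilon\to0$ and pass to a convergent subsequence. ∎

### 4.2 From Collinearity to Equations

A *system* is a list of equations of the forms $\xi+\eta=1$ and $\xi\eta=\zeta$. The variables $\xi,\eta$ may be the same, while $\zeta$ is a variable other than $\eta$. A *proper solution* is a real solution in which no value is 0 or 1. A *weak solution* takes values in $\mathbb R\cup\{\infty\}$ and obeys two rules:

- In $\xi+\eta=1$, either both values are finite with sum 1, or $\xi,\eta$ are different variables and both are infinite.
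- In $\xi\eta=\zeta$, if both factors are finite, then $\zeta$ is their product. If one factor is infinite and $\zeta$ is finite, then the other factor is 0.

We associate a pattern with each system. Its predictors are named $X$, $Y$ and $[\alpha,\beta]$, where $\alpha,\beta$ are variables or the symbols $0,1$. Only the names occurring below are used. Put $O=[0,0]$ and $E=[1,1]$. Let $F_\alpha=O$ if $\alpha$ is the symbol 1, and $F_\alpha=E$ otherwise. The tests are:

1. $(E;\,O,[\xi,\xi];\,X,Y)$ for each variable $\xi$;
2. $([0,1];\,[1,0],[\xi,\eta];\,X,Y)$ for each equation $\xi+\eta=1$;
3. $(O;\,[1,\xi],[\eta,\zeta];\,Y,E)$ for each equation $\xi\eta=\zeta$;
4. $(Y;\,[\alpha,\alpha],[\alpha,\beta];\,X,F_\alpha)$ and $(X;\,[\beta,\beta],[\alpha,\beta];\,Y,F_\beta)$ for each name $[\alpha,\beta]$ above with different symbols $\alpha,\beta$.

**Lemma 6.** If the system has a proper solution, then its pattern has infinite separation. If the pattern has infinite separation, then the system has a weak solution.

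*Proof.* Given a proper solution, take
$$\mathbf u_X=(1,0,0),\qquad\mathbf u_Y=(0,1,0),\qquad\mathbf u_{[\alpha,\beta]}=(\alpha,\beta,1).\tag{10}$$
The triples in $G$ are dependent. For generic $s_i$, Eq. (3) therefore gives $\tau=0$ on $G$.

Up to sign, the determinant of each triple in $H$ is one of the following:

- $1$, or $1-\xi$ for a variable $\xi$;
- $\xi$, from a test of type 2;
- $\eta$ or $\eta(1-\xi)$, from a test of type 3.

These are nonzero, so $\tau>0$ on $H$. The separation is infinite by Lemma 1.

For the second claim, take the points of Lemma 5. In tests of types 1, 3 and 4, the points $z,r,r'$ are three of $X,Y,O,E$. Hence $z,p,q$ are collinear.

By type 1, the point $[\xi,\xi]$ lies on the line $OE$. Define the value of $\xi$ by $[\xi,\xi]=(\xi:\xi:1)$, with $\xi=\infty$ for the point $(1:1:0)$. By type 4, the point $[\alpha,\beta]$ is $(\alpha:\beta:1)$ if both values are finite. It is $X$ if only $\alpha$ is infinite, and $Y$ if only $\beta$ is infinite.

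In particular, $[0,1],X,Y$ are not collinear. So type 2 puts $[\xi,\eta]$ on the line through $(0:1:1)$ and $(1:0:1)$. This line contains none of $X$, $Y$, $(1:1:0)$, which gives the first rule.

Type 3 puts $[\eta,\zeta]$ on the line through $O$ with slope $\xi$. This line contains $X$ only if $\xi=0$. It contains $Y$ only if $\xi=\infty$, and then its finite points have first coordinate 0. This gives the second rule. ∎

### 4.3 Proof of Theorem 4

*Part (a).* Take the system $\xi_0+\xi_0=1$ and $\xi_j\xi_j=\xi_{j+1}$ for $0\le j<N$. Its only weak solution is $\xi_j=2^{-2^j}$, and its pattern has $3N+7$ predictors. Add the test
$$(Y;\,O,[\xi_N,\xi_N];\,X,E).$$
If the separation were infinite, this test would force $\xi_N=0$ in the weak solution constructed in Lemma 6. Hence the separation is finite.

For the lower bound, use Eq. (10) with $\xi_j=2^{-2^j}$. Choose generic $s_i\in[-1,1]$ with $s_{[\xi_N,\xi_N]}-s_O>1$. The original triples in $G$ have $\tau=0$. The added one has $\tau\le\sqrt2\,\xi_N$, as the vector $\mathbf x_{[\xi_N,\xi_N]}-\mathbf x_O$ shows.

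The added triples in $H$ have determinants $\pm1$ and $\pm(1-\xi_N)$. Together with the list in Lemma 6, this shows that $|\det\mathbf u_S|\ge\xi_{N-1}/2$ for all $S\in H$. A $3\times3$ matrix with entries in $[-1,1]$ has smallest singular value at least $2/9$ times its absolute determinant. Also, $\|\beta\|\ge1/\sqrt3$ in Eq. (3). Hence $\tau\ge\xi_{N-1}/16$ on $H$, and
$$\operatorname{sep}(G,H)\ge\frac{\xi_{N-1}}{16\sqrt2\,\xi_N}\ge2^{2^{N-1}-5}.$$

*Part (b).* It is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+x'=x''$ and $xx'=1$ have a solution with all variables in $[1/2,2]$ [13, Theorem 7].

Replace each range condition by $(2x-1)(2-x)=w^2$ with a new variable $w$. All real solutions now have coordinates in $[-2,2]$. Shift every variable by 4, so that they lie in $[2,6]$, and call the shifted variables *inputs*. Each equation can be written as $P=Q$, where $P$ and $Q$ are nonzero polynomials with positive even coefficients. Each side is computed from the inputs and the constant 2 by $O(1)$ additions and multiplications.

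We translate this into a system, using fresh auxiliary variables at each step.

*Constants.* The equation $\gamma+\gamma=1$ gives $1/2$, and squaring gives $1/4$. The equation $\gamma'\cdot\frac14=\frac12$ gives 2, and squaring gives 4 and 16. Subtracting from 1 gives $-1$ and $-15$. Every weak solution has these values.

*Inputs.* For each input $\xi$, impose
$$\xi+\xi'=1,\qquad\xi'\lambda=-15,\qquad\lambda+\mu=1,\qquad\sigma\sigma=\nu,\qquad(-1)\nu=\mu .$$
In a weak solution, the last two equations make $\mu$ nonpositive or infinite. If $\xi=\infty$, then $\lambda=0$ and $\mu=1$, a contradiction. If $\xi$ is finite and different from 1, then $\mu=(\xi-16)/(\xi-1)$. Hence $\xi\in[1,16]$ in every weak solution. Conversely, for $\xi\in[2,6]$ these equations have a proper solution, with $\lambda\in[3,15]$ and $\nu\in[2,14]$.

*Operations.* Multiplication is available directly. To form $\zeta=\xi+\eta$, impose
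$$(-1)\eta=\eta',\qquad\lambda\xi=\eta',\qquad\lambda+\mu=1,\qquad\mu\xi=\zeta .$$
If $\xi,\eta$ are finite and positive, a weak solution must have $\lambda=-\eta/\xi<0$, $\mu>1$ and $\zeta=\xi+\eta$. Finally, express each $P=Q$ by $P+\gamma=1$ and $Q+\gamma=1$.

A real solution of the polynomial equations extends to a proper solution of the system, because all inputs and all intermediate values of $P$ and $Q$ are at least 2. In a weak solution of the system, the inputs are finite and positive. By induction every operation is then computed correctly, so the inputs solve the polynomial equations.

By Lemma 6, the pattern has infinite separation exactly when the original instance is solvable. The construction takes polynomial time. ∎

### 4.4 Discussion

Infinite separation does not imply exact fit. Let $G$ be $K_{2,3}$ with one edge added inside the larger part, and let $H$ be its complement. This is a cograph, so the separation is infinite. Suppose that $\omega=0$ on $G$ and $\omega>0$ on $H$. Every vertex meets $H$, so no predictor alone fits $\mathbf y$. Since $G$ is connected, all predictors then lie in one plane through $\mathbf y$, and two of them are nonadjacent in $G$ exactly when they are parallel. This is impossible, since nonadjacency is not transitive in the larger part.

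Lemma 2 also describes the whole table of pair scores up to a factor $O(n)$. For regular data, $\tau$ is a ratio of two metrics. Conversely, every $n$-point metric embeds in the line with distortion $O(n)$ [14]. By Lemma 3, every ratio of two metrics therefore agrees with the table $\tau$ of some data, entry by entry, within a factor $O(n)$.

Finally, Theorem 1 can discard candidates without evaluating them. Suppose that a spanning tree on $W$ has all scores at least $b$. Suppose also that $W$ is divided into two parts, each spanned by a tree with all scores below $b/\kappa_{|W|}$. Every pair joining the parts then has score at least $b/\kappa_{|W|}$, so it is worse than every pair in those two trees. Such trees need not exist, and we claim no improvement in worst-case running time.

## 5. CONCLUSION

The conditional uncorrelations of subsets of equal size constrain one another without any assumption on the data. For pairs, the formula of conditional uncorrelation reduces to a ratio of two Euclidean distances, and an inequality of the form in Eq. (2) holds exactly when the two families are connected on a common set of at least two predictors. The largest constant needed is $\cot^2(\pi/2n)$ for even $n$. For odd $n$, it is determined here only to within 2. For subsets of three or more predictors, the constants can be doubly exponential, and a polynomial-time criterion would imply $\mathrm P=\exists\mathbb R$.
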